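# Mixing Time and Cutoff in Markov Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Markov approximation solves a combinatorial network problem by running one of many time-reversible Markov chains with the same stationary distribution. We ask which of these chains converge abruptly, i.e., have a cutoff, whatever the utility function is. We consider $N$ users with a fixed number of unconstrained choices each, utilities in an interval of length $\Delta$, and exact instantaneous measurements. For the Wait-and-Hop chain of Chen, Liew, Shao, and Kai, we express the distance to stationarity through the tail of one explicit random variable, with errors controlled uniformly in $N$, the utility function, and the parameter $\beta$. This gives the worst-case mixing time with its exact leading constant. It also reveals a phase transition: cutoff holds for all utility functions if and only if $e^{\beta\Delta}=o(\ln N)$. We then fix $\beta>0$ and consider all time-reversible designs whose hop rate is a positive Lipschitz function of the utilities before and after the hop. Among them, Wait-and-Hop is the only one that has a cutoff for all utility functions.**

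***Index Terms*—Channel assignment, cutoff, Markov approximation, mixing time, time-reversible Markov chains.**

## I. Introduction

Markov approximation [1] is a method for building distributed algorithms. To maximize a utility $x_f$ over configurations $f$, the network runs a time-reversible Markov chain with stationary distribution proportional to $\exp(\beta x_f)$. Two features of the method motivate this paper.

1) The utility is a black box. In the channel assignment problem of [1, Sec. V], $x_f$ is measured in the field and is only known to lie in an interval $[U_{\min},U_{\max}]$.
2) The chain is not unique. Four designs, OPT1–OPT4, are listed in [1]. The "Wait-and-Hop" algorithm implements OPT1, which was chosen because it does not probe the target configuration.

The mixing time of Wait-and-Hop with $N$ access points (APs) and $M$ channels is bounded in [1, Th. 5]. The upper bound is logarithmic in $N$ when $\beta$ is below a threshold $\beta_{\rm th}$ of order $1/N$, and it exceeds $M^{2N}$ in order otherwise. For fixed $\beta$, general comparison results already reduce this to $O(\ln N)$ [2]–[4].

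Comparison cannot tell whether there is a *cutoff*, i.e., whether the distance to stationarity falls from nearly one to nearly zero in a negligible fraction of the mixing time. With a constant utility, every design is a random walk that has a cutoff [5], [6]. However, cutoff can be destroyed by very small perturbations of a chain [7].

This raises three questions. How does the convergence time depend on the utility function? Can cutoff be guaranteed when that function is unknown? Does the answer depend on the design? For fixed $M$, and with exact instantaneous measurements, we obtain the following answers.

1) For every utility function and every $\beta$, the convergence of Wait-and-Hop is described by one random variable, whose mean is an explicit weighted sum of the numbers $e^{\beta x_f}$ (Theorems 1 and 2).
2) Its worst-case mixing time is $\frac{e^{\beta U_{\max}}}{\alpha M}\left(\frac12\ln N+O(1)\right)$, uniformly in $\beta$, where $\alpha$ is the rate constant of OPT1 (Corollary 1).
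3) It has a cutoff for all utility functions if and only if $\beta(U_{\max}-U_{\min})-\ln\ln N\to-\infty$ (Theorem 3).
4) For fixed $\beta>0$, every other design with positive Lipschitz rates loses cutoff for some utility functions (Theorem 4). This covers OPT2, OPT3, and the Metropolis and Barker rules.

Section II sets up the model. Section III treats Wait-and-Hop, and Section IV treats the other designs. Section V concludes, and the Appendix contains the longer proofs.

## II. Channel-Hopping Markov Chains

### A. Settings

Fix $M\ge2$ and $U_{\min}<U_{\max}$, and let $\Delta=U_{\max}-U_{\min}$. The set of configurations is $\mathcal F=\{1,\dots,M\}^N$. We write $f\sim f'$ if $f$ and $f'$ differ at exactly one AP. A *utility function* is any map $x:\mathcal F\to[U_{\min},U_{\max}]$. For $\beta>0$, the target distribution is $p^*_f\propto e^{\beta x_f}$.

For a chain $X$ with stationary distribution $p^*$, let
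$$d_f(t)=\|\mathbb P_f(X_t\in\cdot)-p^*\|_{TV},\qquad t_{\rm mix}(f,\epsilon)=\inf\{t\ge0:d_f(t)\le\epsilon\},$$
and $t_{\rm mix}(\epsilon)=\max_f t_{\rm mix}(f,\epsilon)$. A sequence of chains indexed by $N$ has a *cutoff* if $t_{\rm mix}(\epsilon)/t_{\rm mix}(1-\epsilon)\to1$ for all $\epsilon\in(0,1)$.

### B. Designs

Suppose that the rate of a hop is a positive function of the utilities before and after it. Detailed balance then holds for all utility functions exactly when
$$q_{f,f'}=c(x_f,x_{f'})\,e^{-\beta x_f},\qquad f\sim f', \tag{1}$$
for a symmetric function $c:[U_{\min},U_{\max}]^2\to(0,\infty)$. We call $c$ the *design*. The following designs are all Lipschitz.

| Design | $c(a,b)$ |
|---|---|
| OPT1 (Wait-and-Hop) | $\alpha$ |
| OPT2 | $\alpha e^{\beta(a+b)}$ |
| OPT3 | $\alpha e^{\beta(a+b)/2}$ |
| Metropolis (OPT4 with rate $\alpha$ uphill) | $\alpha e^{\beta\min(a,b)}$ |
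| Barker (Glauber dynamics if $M=2$) | $\alpha/(e^{-\beta a}+e^{-\beta b})$ |

### C. The Blind Walk

In the *blind walk* $Y$, every AP independently redraws its channel uniformly at rate one. Its generator is $Lg(y)=\frac1M\sum_{y'\sim y}(g(y')-g(y))$. We denote its semigroup by $P_s$ and the uniform distribution by $\mu$. Each AP has transition probabilities $p_s(i,j)=e^{-s}\mathbf 1_{i=j}+(1-e^{-s})/M$. The product structure gives
$$\operatorname{Var}_\mu(g)\le-\mu(gLg), \tag{2}$$
$$\sum_y \frac{P_s(f,y)^2}{\mu(y)}=\left(1+(M-1)e^{-2s}\right)^N\le\exp\left((M-1)Ne^{-2s}\right). \tag{3}$$

For a set $I$ of APs, define its *excess* as $K(y)=|\{i\in I:y_i=1\}|-|I|/M$.

**Lemma 1:** From any initial state, $e^sK(Y_s)$ is a martingale, $\operatorname{Var}K(Y_s)\le N/4$, and with probability $1-O(1/\ln N)$,
$$\sup_{s\le\ln N}\left|K(Y_s)-e^{-s}K(Y_0)\right|\le\sqrt N\ln N. \tag{4}$$

*Proof:* We have $LK=-K$, and $K(Y_s)$ is a shifted sum of independent indicators. By Doob's inequality, (4) fails on a given interval $[j,j+1]$ with probability at most $e^2/(4\ln^2N)$. Sum over $j$. ■

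## III. Case 1: Wait-and-Hop

### A. Distance to Stationarity

Define
$$w(f)=\frac{e^{\beta x_f}}{\alpha M},\qquad \bar w=\max_f w(f),\qquad A(s)=\int_0^s w(Y_t)\,dt.$$
Wait-and-Hop has generator $Q=w^{-1}L$, so it can be realized as $X_{A(s)}=Y_s$. Let
$$s_*=\tfrac12\ln N,\qquad A_*=A(s_*).$$
Thus $A_*$ is the real time that has elapsed when the blind walk reaches its own cutoff.

**Theorem 1:** For every $\delta\in(0,1)$ there is $C=C(M,\delta)$ such that, for all $N,\alpha,\beta,x,f$ and $t\ge0$,
$$\mathbb P_f(A_*>t+C\bar w)-\delta\ \le\ d_f(t)\ \le\ \mathbb P_f(A_*>t-C\bar w)+\delta. \tag{5}$$

See Appendix A for the proof. Note that $p^*$ may be nearly singular with respect to $\mu$, since $\beta$ is unrestricted.

**Corollary 1:** For every $\epsilon\in(0,1)$,
$$\sup_x t_{\rm mix}(\epsilon)=\frac{e^{\beta U_{\max}}}{\alpha M}\left(\frac12\ln N+O(1)\right),$$
where the $O(1)$ term is bounded in terms of $M$ and $\epsilon$ only.

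*Proof:* We have $A_*\le\bar ws_*$, with equality when $x\equiv U_{\max}$. Apply (5) with $\delta=\min(\epsilon,1-\epsilon)/2$. ■

*Remarks:* (i) The worst-case mixing time has no transition at $\beta_{\rm th}$. The jump seen in [1, Th. 5] comes from the bounds. (ii) Corollary 1 does not make hard problems easy. The sequence of configurations visited does not depend on $x$. From a uniform start, it reaches a unique optimum within $k$ hops with probability at most $(k+1)M^{-N}$.

### B. Mixing Time for a Given Utility Function

Let $H(f)=\mathbb E_fA_*$, $\sigma(f)^2=\operatorname{Var}_fA_*$, and $H=\max_fH(f)$. With $|f-f'|$ denoting the Hamming distance,
$$H(f)=\sum_{f'}w(f')\int_0^{s_*}p_s(1,1)^{N-|f-f'|}\,p_s(1,2)^{|f-f'|}\,ds.$$
Let $z_\epsilon$ be the point that a standard normal variable exceeds with probability $\epsilon$.

**Theorem 2:** For all $N,\alpha,\beta,x,f$, we have $\sigma(f)^2\le8(M-1)\bar wH(f)$. For $\epsilon,\delta\in(0,1)$ there is $C=C(M,\epsilon,\delta)$ such that
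$$\left|t_{\rm mix}(f,\epsilon)-H(f)-z_\epsilon\sigma(f)\right|\le\delta\sigma(f)+C\bar w. \tag{6}$$
Consequently, for some $C'=C'(M,\epsilon)$,
$$|t_{\rm mix}(\epsilon)-H|\le C'\left(\sqrt{\bar wH}+\bar w\right). \tag{7}$$

**Corollary 2:** If $|x_f-x_{f'}|\le D/N$ whenever $f\sim f'$, then $t_{\rm mix}(\epsilon)=\frac12\mu(w)\ln N+O(\bar w)$. The implied constant depends only on $M$, $\epsilon$, and $\beta D$.

Both statements are proved in Appendix B.

*Remarks:* (i) By (6), the convergence profile from $f$ is Gaussian whenever $\sigma(f)/\bar w\to\infty$. (ii) The order of the error in (7) is attained. If $\beta$ is fixed and $x$ is a fixed nonconstant function of one AP's channel, then $\sigma(f)$ is of order $\bar w\sqrt{\ln N}$, while $H(f)=H+O(\bar w)$ for all $f$.

### C. Phase Transition

**Theorem 3:** Let $\beta=\beta_N$ be any positive sequence. Wait-and-Hop has a cutoff for every sequence of utility functions if and only if
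$$e^{\beta_N\Delta}/\ln N\to0. \tag{8}$$
In particular, it always has a cutoff when $\beta$ is fixed.

Appendix C gives the proof. When (8) fails, the random behavior of a single AP can determine a constant fraction of the convergence time.

## IV. Case 2: Designs That Probe

### A. Loss of Cutoff

At fixed $\beta$, the rates of any Lipschitz design are within constant factors of those of Wait-and-Hop. Nevertheless, Theorem 3 extends to no other such design.

**Theorem 4:** Fix $\beta>0$ and a Lipschitz design $c$. The chain (1) has a cutoff for every sequence of utility functions if and only if $c$ is constant. If $c$ is not constant, there are $\epsilon\in(0,1/2)$ and a sequence of utility functions with
$$\liminf_{N\to\infty}\frac{t_{\rm mix}(\epsilon)}{t_{\rm mix}(1-\epsilon)}>1.$$

The proof, in Appendix D, uses the following idea. Split the APs into two groups. Under the blind walk, the two excesses decay at the same speed, so their ratio is remembered for a time of order $\ln N$. A time change cannot alter this ratio. Under any other design, a rapidly oscillating utility can. We use such oscillations to record the random choices of one AP in the ratio, and we let the ratio decide whether the chain converges slowly or quickly.

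*Remarks:* (i) The theorem holds for arbitrarily small $\Delta$. For example, Glauber dynamics on $\{0,1\}^N$ can fail to have a cutoff for a distribution whose probabilities are all within $1\%$ of uniform. (ii) By comparison with (2), these chains have spectral gap bounded away from zero. They therefore satisfy Peres' product condition, that the gap times the mixing time diverges.

### B. Discussions

Our results relate to earlier work as follows.

First, Wait-and-Hop is Bouchaud's trap model [8] on a Hamming graph, and its representation by a clock $A(s)$ is standard in that literature [9]. The depths of the traps are usually taken to be random there. Here they are arbitrary.

Second, bounded changes of the holding times are known to preserve the mixing time up to a constant factor [4]. Theorems 1 and 2 identify the mixing time itself, and Theorem 3 finds how large the changes may be before cutoff is lost. Our upper bound uses the "good set" argument of Basu, Hermon, and Peres [10]. The gradient bound in Appendix B is a discrete reverse local Poincaré inequality in the sense of [11]. Recent criteria obtain cutoff from curvature [12], from a local product condition [13], or from abelian structure [14]. We do not know how to verify their hypotheses for an arbitrary utility function.

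Third, destroying cutoff by a random choice between a slow and a fast route is an idea of Aldous (see [6, Ch. 18]). Perturbations that steer a walk between routes appear in [7] and [15], on specially built graphs. In Theorem 4 the graph and the design are given, and only the utility may be chosen. Our tool for this is the classical corrector method of periodic homogenization [16].

## V. Conclusion

We have determined how Wait-and-Hop converges for an arbitrary utility function, and we have located the threshold $\beta\Delta\approx\ln\ln N$ for guaranteed cutoff. At fixed $\beta$, no other Lipschitz design offers this guarantee. As in [1, Th. 5], we have assumed a zero measurement interval and no measurement errors. Our counterexamples are constructed utility functions, and we do not claim that they arise from CSMA throughputs.

## Appendix

In Appendices A and B, time is scaled so that $\bar w=1$.

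### A. Proof of Theorem 1

It suffices to prove (5) with $3\delta$ in place of $\delta$.

*Step 1: Hitting large sets from $\mu$.* Since $p^*=w\mu/\mu(w)$ and $w\le1$, (2) gives, for every $g$,
$$p^*\left((g-\mu(g))^2\right)\le\frac{\operatorname{Var}_\mu(g)}{\mu(w)}\le-p^*(gQg). \tag{9}$$
In particular, the spectral gap of $Q$ is at least one.

Let $p^*(G)\ge1/2$, let $\tau_G$ be the time at which $X$ first hits $G$, and let $g(y)=\mathbb E_y\tau_G$. Then $g=0$ on $G$ and $Qg=-1$ off $G$, so $-p^*(gQg)=p^*(g)$. Put $m=\mu(g)$ and $V^2=p^*((g-m)^2)$. Since $g$ vanishes on $G$, we have $m\le\sqrt2V$. By (9),
$$V^2\le p^*(g)\le m+V\le(1+\sqrt2)V.$$
Hence
$$\mathbb E_\mu\tau_G=m\le2+\sqrt2<4. \tag{10}$$

*Step 2: Upper bound.* By (3), we can choose $r=r(M,\delta)\ge\max(1,\ln(2/\delta))$ such that $\|P_{s_*+r}(f,\cdot)-\mu\|_{TV}\le\delta$.

Fix $B\subseteq\mathcal F$ and let $h_t=e^{tQ}\mathbf 1_B-p^*(B)$. For $t\ge1$, the spectral theorem in $L^2(p^*)$ gives
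$$\|\partial_th_t\|_2\le\sup_{\lambda\ge1}\lambda e^{-\lambda t}=e^{-t}.$$
Since $\sup_{t\ge r}|h_t|\le\int_r^\infty|\partial_th_t|\,dt$, this supremum has norm at most $e^{-r}$. Thus the set
$$G=\Big\{y:\sup_{t\ge r}|h_t(y)|\le\delta\Big\}$$
has $p^*(G)\ge3/4$.

At time $A(s_*+r)\le A_*+r$, the chain is at $Y_{s_*+r}$, whose law is within $\delta$ of $\mu$. By (10), the further time needed to hit $G$ exceeds $4/\delta$ with probability at most $2\delta$. Therefore
$$\mathbb P_f(\tau_G>t+r+4/\delta)\le\mathbb P_f(A_*>t)+2\delta.$$
The strong Markov property at $\tau_G$ now yields
$$|h_{t+2r+4/\delta}(f)|\le\mathbb P_f(A_*>t)+3\delta.$$
As $B$ is arbitrary, the upper bound follows.

*Step 3: Lower bound.* Relabel the channels at each AP so that $f=(1,\dots,1)$, and let $K$ be the excess of all $N$ APs. Put $\kappa=-\ln\mu(w)\ge0$ and
$$S=\left\{K\ge\sqrt{N(\kappa+\ln(1/\delta))/2}\right\}.$$
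Hoeffding's inequality gives $\mu(S)\le\delta e^{-\kappa}$. Hence $p^*(S)\le\delta$.

Now choose $r$ with $e^{2r}=\max\{4/\delta,\ 8+8\ln(1/\delta)\}$, and let
$$s_0=\tfrac12\ln\frac{N}{1+\kappa},\qquad s_1=\max(0,s_0-r).$$
Suppose $s_1>0$. The martingale $e^sK(Y_s)$ starts at a value of at least $N/2$. By Lemma 1 and Doob's inequality, it falls below $N/4$ by time $s_1$ with probability at most $4e^{2s_1}/N\le\delta$. If it does not, then for all $s\le s_1$,
$$K(Y_s)\ge\tfrac14e^r\sqrt{N(1+\kappa)},$$
so that $Y_s\in S$. It follows that
$$d_f(t)\ge\mathbb P_f(A(s_1)>t)-2\delta. \tag{11}$$
This is also true, trivially, when $s_1=0$.

It remains to compare $A(s_1)$ with $A_*$. Let $r'=\frac12\ln(2M-2)$. For $s\ge\max(0,s_0+r')$, the Cauchy–Schwarz inequality and (3) give
$$P_sw(f)\le e^{(1+\kappa)/4}\mu(w^2)^{1/2}\le e^{(1-\kappa)/4}.$$
Since $s_*-s_0=\frac12\ln(1+\kappa)$, we obtain
$$\mathbb E_f[A_*-A(s_1)]\le r+r'+\tfrac12e^{(1-\kappa)/4}\ln(1+\kappa)\le r+r'+1.$$
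Thus $A_*-A(s_1)\le(r+r'+1)/\delta$ with probability at least $1-\delta$. Combining this with (11) completes the proof. ■

### B. Proofs of Theorem 2 and Corollary 2

Let $\Gamma(g)(y)=\frac1M\sum_{y'\sim y}(g(y')-g(y))^2$.

*Step 1: A gradient bound.* We claim that
$$\Gamma(P_tg)\le b(t)^2P_t(g^2),\qquad b(t)^2=\frac{2(M-1)e^{-2t}}{1-e^{-t}}. \tag{12}$$
Fix $y$ and $j\in\{1,\dots,M-1\}$. Let $y^i$ be obtained from $y$ by adding $j$ modulo $M$ to coordinate $i$. Then
$$P_tg(y^i)-P_tg(y)=\mathbb E_y[g(Y_t)\xi_i],\qquad \xi_i=\frac{p_t(y_i+j,Y_{t,i})}{p_t(y_i,Y_{t,i})}-1.$$
The $\xi_i$ are independent and centered, and
$$\mathbb E\xi_i^2=e^{-2t}\left(\frac1{p_t(1,1)}+\frac1{p_t(1,2)}\right)\le\frac{2Me^{-2t}}{1-e^{-t}}.$$
Bessel's inequality, summed over $j$, gives (12). Note that $J:=\int_0^\infty b(t)\,dt$ satisfies $J^2=8(M-1)$.

*Step 2: Variance.* Let $g_s:\mathcal F\to[0,1]$ be continuous in $s$, and define
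$$I_g=\int_0^{s_*}g_s(Y_s)\,ds,\qquad h_s=\int_s^{s_*}P_{t-s}g_t\,dt.$$
The martingale $Z_s=h_s(Y_s)+\int_0^sg_t(Y_t)\,dt$ runs from $\mathbb E_fI_g$ to $I_g$. Its predictable quadratic variation is $\langle Z\rangle_{s_*}=\int_0^{s_*}\Gamma(h_s)(Y_s)\,ds$.

At each point, $\sqrt\Gamma$ is a seminorm. Using (12), $g_t^2\le g_t$, and the Cauchy–Schwarz inequality, we get
$$\Gamma(h_s)\le J\int_s^{s_*}b(t-s)P_{t-s}g_t\,dt\le J^2. \tag{13}$$
Evaluating at $Y_s$, taking expectations, and integrating over $s$ gives
$$\operatorname{Var}_fI_g\le J^2\,\mathbb E_fI_g. \tag{14}$$
The choice $g_s=w$ proves the bound on $\sigma=\sigma(f)$.

*Step 3: Normal approximation.* Keep $h_s$ and $Z$ for the choice $g_s=w$. By (13), the jumps of $Z$ are at most $\sqrt MJ$. Also by (13), we may apply (14) to the function $\Gamma(h_s)/J^2$. This gives
$$\mathbb E_f\langle Z\rangle_{s_*}=\sigma^2,\qquad\operatorname{Var}_f\langle Z\rangle_{s_*}\le J^4\sigma^2.$$

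We use the martingale central limit theorem [17, Ch. 5, §5] in the following form. Consider square-integrable martingales started at zero, whose jumps are bounded by constants tending to zero. If their terminal predictable quadratic variations tend to one in probability, then their terminal values converge in law to a standard normal variable.

This applies to $(Z-Z_0)/\sigma$ along every sequence of instances $(N,w,f)$ with $\sigma\to\infty$. Hence, for each $\delta'>0$, there is $\sigma_0(M,\delta')$ such that $(A_*-H(f))/\sigma$ is within $\delta'$ of standard normal in Kolmogorov distance whenever $\sigma\ge\sigma_0$.

Choose $\delta'$ so small that $|z_{\epsilon\pm3\delta'}-z_\epsilon|\le\delta$. For $\sigma\ge\sigma_0$, Theorem 1 with error $\delta'$ gives
$$H(f)+z_{\epsilon+3\delta'}\sigma-C\le t_{\rm mix}(f,\epsilon)\le H(f)+z_{\epsilon-3\delta'}\sigma+C.$$
This implies (6). For $\sigma<\sigma_0$, (6) follows from Theorem 1 and Chebyshev's inequality. Maximizing over $f$ and using $\sigma(f)\le J\sqrt H$ gives (7). ■

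*Proof of Corollary 2:* The function $w$ is $(\beta D/N)$-Lipschitz in Hamming distance. Coupling the redraws shows that $P_tw$ is $(e^{-t}\beta D/N)$-Lipschitz. Thus $|P_tw-\mu(w)|\le\beta De^{-t}$, and so $|H(f)-\mu(w)s_*|\le\beta D$. Moreover, $h_s$ is $(\beta D/N)$-Lipschitz, so $\sigma^2\le s_*(\beta D)^2/N\le(\beta D)^2$. Apply (6). ■

### C. Proof of Theorem 3

We have $H\ge e^{-\beta\Delta}\bar ws_*$. Under (8), $\bar w/H\to0$, and (7) gives cutoff.

Conversely, suppose that $e^{\beta\Delta}\ge c_0\ln N$ along a subsequence, with $c_0>0$. Scale time so that $e^{\beta U_{\max}}=\alpha M$. Let $K$ be the excess of the first $N-1$ APs, and let $K_{\max}$ be its largest value. For a constant $T$, set
$$x_y=\begin{cases}U_{\max},&\text{if }y_N=1\text{ and }K(y)\ge e^{-T}K_{\max};\\ U_{\min},&\text{otherwise.}\end{cases}$$
Then $\bar w=1$, and states of utility $U_{\min}$ contribute at most $1/(2c_0)$ to $A_*$.

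Let $O_T$ be the time in $[0,T]$ that AP $N$ spends on channel 1 under the blind walk. By (4), the following hold with probability $1-o(1)$:

1) from any initial state, $A_*\le O_T+1+1/(2c_0)$;
2) from $(1,\dots,1)$, $A_*\ge O_T-1$.

The law of $O_T$ does not depend on $N$. By the central limit theorem for finite Markov chains, $(O_T-T/M)/\sqrt T$ converges, from any initial channel, to a centered normal law with standard deviation $\sigma_1>0$.

Apply Theorem 1 with $\delta=1/10$. For large $T$, and then large $N$ in the subsequence,
$$t_{\rm mix}(1/4)\ge T/M+z_{0.4}\sigma_1\sqrt T-1-C,$$
$$t_{\rm mix}(3/4)\le T/M+1+1/(2c_0)+C.$$
Neither bound depends on $N$, and $C$ does not depend on $T$. Since $z_{0.4}>0$, the first bound exceeds the second for a large fixed $T$. Hence there is no cutoff. ■

### D. Proof of Theorem 4

The constant case follows from Theorem 3, so let $c$ be nonconstant. Write $W(a)=e^{\beta a}$, and abbreviate $c(a,b)$ as $c_{ab}$.

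There are $a\ne b$ for which $c_{aa},c_{ab},c_{bb}$ are not all equal. Label them so that $c_{bb}/W(b)\le c_{aa}/W(a)$. Rescale $c$ and the time unit so that
$$q_{f,f'}=\frac{c(x_f,x_{f'})}{MW(x_f)},\qquad c_{aa}=W(a),\qquad c_{bb}\le W(b). \tag{15}$$
Where $x\equiv a$, the chain is then the blind walk. Let $\lambda_-=\min c/\max W$ and $\lambda_+=\max c/\min W$.

*Step 1: Periodic media.* A *medium* is a map $\xi:\mathbb Z^2\to[U_{\min},U_{\max}]$ with period $m$ in both coordinates. Let $\langle\cdot\rangle$ denote the average over a period. For $l=1,2$, put
$$\nabla_lg(y)=g(y+e_l)-g(y),\qquad c_l(y)=c(\xi(y),\xi(y+e_l)),$$
and define
$$L_0g(y)=\frac1{W(\xi(y))}\sum_l\left[(c_l\nabla_lg)(y)-(c_l\nabla_lg)(y-e_l)\right],$$
$$B_lg(y)=-\frac1{W(\xi(y))}\left[\frac1M(c_l\nabla_lg)(y)+\frac{M-1}M(c_l\nabla_lg)(y-e_l)\right].$$

On the torus, $L_0$ is irreducible and reversible with weights $W(\xi)$. Thus $L_0g=h$ has a unique periodic solution with $g(0)=0$ whenever $h$ is periodic and $\langle W(\xi)h\rangle=0$. We can therefore define periodic *correctors* $\chi_j,\psi_{jl}$, vanishing at $0$, and a matrix $\Lambda$ by
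$$\begin{aligned}
&\phi_j=y_j+\chi_j,\qquad L_0\phi_j=0,\\
&\Lambda_{jl}=\frac{\langle c_l\nabla_l\phi_j\rangle}{\langle W(\xi)\rangle},\qquad L_0\psi_{jl}=-B_l\phi_j-\Lambda_{jl}.
\end{aligned} \tag{16}$$
The correctors vanish in a constant medium. Summation by parts shows that $\Lambda$ is symmetric and that
$$\omega^T\Lambda\omega=\min_{g\text{ periodic}}\frac{\sum_l\langle c_l(\omega_l+\nabla_lg)^2\rangle}{\langle W(\xi)\rangle}. \tag{17}$$
In particular, $\lambda_-\le\Lambda_{jj}\le\lambda_+$. We use two patterns.

*Stripes.* If $\xi$ depends only on $y_1$, then $\Lambda$ is diagonal. In this case $\langle W(\xi)\rangle\Lambda_{11}$ is the harmonic mean of $c_1$, and $\langle W(\xi)\rangle\Lambda_{22}$ is the arithmetic mean of $c_2$.

Let $G=\{y:y_1\equiv0\bmod m_0\}$ and $\xi=a+(b-a)\mathbf 1_G$. If $2c_{ab}\ne c_{aa}+c_{bb}$, take $m_0=2$. The two means are then $c_{ab}$ and $(c_{aa}+c_{bb})/2$. Otherwise take $m_0=3$. Then $c_1$ and $c_2$ have the same arithmetic mean, and $c_1$ is nonconstant because $c_{ab}\ne c_{aa}$. In both cases,
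$$\gamma:=\Lambda_{11}-\Lambda_{22}\ne0.$$

*Squares.* Let $m$ be a multiple of 6, and let $S$ be the periodic extension of $[0,m/2)^2$. By (17) and the symmetries of the square, the medium $a+\theta(b-a)\mathbf 1_S$ has a scalar $\Lambda$ for every $\theta\in[0,1]$. Let $\lambda_S$ be this scalar at $\theta=1$.

Restrict (17) to functions of $y_1$. This bounds $\langle W(\xi)\rangle\lambda_S$ by the harmonic mean over $y_1$ of the averages of $c_1$ over $y_2$. As $m\to\infty$, that bound tends to the harmonic mean $h$ of $c_{aa}$ and $(c_{aa}+c_{bb})/2$. By (15),
$$h\le\frac{3c_{aa}+c_{bb}}4\le\frac{3W(a)+W(b)}4=\langle W(\xi)\rangle.$$
Equality throughout would give $W(a)=c_{aa}=c_{bb}=W(b)$, which is false. So we can fix $m$ such that $\lambda_S<1$.

*Step 2: The utility function.* Let $n=\lfloor(N-1)/2\rfloor$, and take two disjoint groups of $n$ APs that exclude AP $N$. Let $k_j$ count the APs of group $j$ on channel 1, and put $k=(k_1,k_2)$ and $K_j=k_j-n/M$. Where they are defined, let
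$$u=\ln K_1,\qquad v=\ln(K_2/K_1).$$
We call $\zeta=\mathbf 1\{f_N=1\}$ the *coin*.

Set $T=3+8/|\gamma|$ and $R=\lambda_+T+1$. Choose an integer $\ell\ge4$ so large that $\eta=1/(2\ell)$ satisfies
$$\frac{1/2-3\eta}{\lambda_S}>\frac12+\eta+\frac{\eta}{\lambda_-}. \tag{18}$$
For $1\le i\le\ell-1$, let $u_i=(\frac12+i\eta)\ln n$, and call $\{|u-u_i|\le R+1\}$ *gate* $i$. Put $\rho=\min_i|u-u_i|$ and $[z]=\min(1,\max(0,z))$. Define the amplitudes
$$\theta_S=[2-|v|]\,[\rho-R-1]\,\mathbf 1\{u_1\le u\le u_{\ell-1}\},\qquad\theta_G=\zeta\,[R+1-\rho].$$
Each is taken to be zero where its formula is undefined. They are Lipschitz in $(u,v)$, and $\theta_S\theta_G=0$. Associate with $f$ the medium
$$\xi^f=a+(b-a)\left(\theta_S(f)\mathbf 1_S+\theta_G(f)\mathbf 1_G\right),$$
and set $x_f=\xi^f(k(f))$. This value lies between $a$ and $b$.

The matrix of $\xi^f$ is diagonal, with entries $\lambda_1(f),\lambda_2(f)\in[\lambda_-,\lambda_+]$. By Step 1:

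- **P1:** $\lambda_1=\lambda_2$, unless $f$ is in a gate and $\zeta=1$.
- **P2:** $\lambda_1-\lambda_2=\gamma\zeta$ if $\rho\le R$.
- **P3:** $\lambda_1=\lambda_S$ if $|v|\le1$, $\rho\ge R+2$, and $u_1\le u\le u_{\ell-1}$.

The coin flips at a rate between $\lambda_-/M$ and $\lambda_+$ in every state. Hence, for fixed $t_1\ge2$ and from any state, each of the following events has probability bounded below independently of $N$:

- $E_0(t_1)$: $\zeta=0$ throughout $[1,t_1]$.
- $E_1(t_1)$: $\zeta=1$ throughout $[1,t_1-1]$, and $\zeta=0$ at time $t_1$.

From now on $N$ is large, and $\epsilon_1,\epsilon_2,\dots$ are positive constants independent of $N$ and of the initial state.

*Step 3: Motion of the excesses.*

**Lemma 2:** Fix $V$, and let $\mathcal D=\{K_1,K_2>0,\ u\ge u_1-R-2,\ |v|\le V\}$. Let $\tau$ be the minimum of $\ln^2n$ and the exit time from $\mathcal D$. Uniformly over initial states in $\mathcal D$, with probability $1-o(1)$,
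$$\sup_{t\le\tau}\left|\ln\frac{K_j(X_t)}{K_j(X_0)}+\int_0^t\lambda_j(X_s)\,ds\right|\le n^{-\eta/2},\qquad j=1,2. \tag{19}$$

*Proof:* Let $\nu=n(M-1)/M^2$, and let $\chi_j^f,\psi^f_{jl}$ be the correctors of $\xi^f$. They solve nonsingular linear systems of fixed size, whose coefficients are Lipschitz functions of $(\theta_S,\theta_G)$ on a compact set. They are therefore bounded and Lipschitz in the amplitudes. For $y\in\mathbb Z^2$, define
$$\Phi_j^f(y)=y_j-\frac nM+\chi_j^f(y)+\frac1\nu\sum_l\left(y_l-\frac nM\right)\psi^f_{jl}(y).$$
Let $\Phi_j(f)=\Phi_j^f(k(f))$, so that $\Phi_j=K_j+O(1)$.

In $\mathcal D$, both excesses are of the order of $K:=K_1$, and $K\ge e^{-R-2}n^{1/2+\eta}$. By (15), the total rates of $k_l\to k_l+1$ and $k_l\to k_l-1$ are
$$\left(\nu-\frac{K_l}M\right)\frac{c(x_f,x_{f'})}{W(x_f)}\qquad\text{and}\qquad\left(\nu+\frac{M-1}MK_l\right)\frac{c(x_f,x_{f'})}{W(x_f)},$$
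where $f'$ is any resulting configuration.

Such a hop changes the amplitudes by $O(1/K)$. Hence $x_{f'}=\xi^f(k(f'))+O(1/K)$ and $\Phi_j(f')=\Phi^f_j(k(f'))+O(1/K)$. These hops have total rate $O(n)$, and they change $\Phi_j$ by $O(1)$. Coin flips have rate $O(1)$ and also change $\Phi_j$ by $O(1)$. All other hops leave $\Phi_j$ unchanged. Since $c$ is Lipschitz, the generator $\mathcal Q$ of the chain satisfies
$$\begin{aligned}
\mathcal Q\Phi_j(f)&=\Big(\nu L_0+\sum_lK_lB_l\Big)\Phi_j^f(k)+O(n/K)\\
&=\sum_lK_l\left(B_l\phi_j+L_0\psi_{jl}\right)(k)+O(n/K)+O(K^2/n),
\end{aligned}$$
where the operators and correctors are those of $\xi^f$.

By (16), the last sum equals $-\lambda_jK_j$. The term $O(K^2/n)$ comes from applying $K_lB_l$ to the $\psi$ part of $\Phi_j^f$. It is absent if $\xi^f$ is constant, and otherwise $K=O(n^{1-\eta})$. Consequently, in $\mathcal D$,
$$\mathcal Q\ln\Phi_j=\frac{\mathcal Q\Phi_j}{\Phi_j}+O(n/K^2)=-\lambda_j+O(n^{-\eta}).$$
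The martingale part of $\ln\Phi_j(X_t)$ accumulates predictable quadratic variation at rate $O(n/K^2)=O(n^{-2\eta})$. Doob's inequality gives (19). ■

Call a trajectory *regular* if it satisfies (19). Along it, up to an error $o(1)$, $u$ decreases at speed $\lambda_1$ and $v$ moves at speed $\lambda_1-\lambda_2$. In particular, it spends time at most $(2R+3)/\lambda_-$ in each gate. We take
$$V=5+\lambda_+T+2\lambda_+(2R+3)/\lambda_-.$$

*Step 4: A slow route.* Start from $(1,\dots,1)$, where $v=0$. For $i=\ell-1,\dots,2$, let $\tau_i$ be the first time that $u\le u_i+R+2+\lambda_+$. Put $t_1=(2R+4+\lambda_+)/\lambda_-$. A regular trajectory in $\mathcal D$ can be in gate $i$ only during $[\tau_i+1,\tau_i+t_1]$, and the intervals $[\tau_i,\tau_i+t_1]$ are disjoint.

By the strong Markov property, with probability at least $\epsilon_1$ the trajectory is regular and $E_0(t_1)$ occurs after every $\tau_i$. On this event, P1 keeps $v=o(1)$ until $u$ first falls to $u_1+R+2$. By P3, the descent from $u_{\ell-1}$ to that level has speed $\lambda_S$, except during a total time $O(1)$. It therefore lasts at least $(\frac12-2\eta)\ln n/\lambda_S-O(1)$.

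Thus, at time $t_-=(\frac12-3\eta)\ln n/\lambda_S$, we have $K_1\ge n^{1/2+\eta}$ with probability at least $\epsilon_1$. This set has vanishing $p^*$-measure, since $p^*\le e^{\beta\Delta}\mu$. Hence
$$t_{\rm mix}(\epsilon_1/2)\ge t_-. \tag{20}$$

*Step 5: Every state can escape.* Let
$$\mathcal C=\{K_1,K_2>0,\ u>u_1+R,\ |v|\le3\}.$$
Call a state *safe* if it lies outside $\mathcal C$ and has $\zeta=0$. We claim that, from any state, a safe state is reached by time $\eta\ln n/\lambda_-+O(1)$ with probability at least $\epsilon_2$.

By using $E_0(2)$, we may assume that $\zeta=0$ initially. If the state is not safe, it lies in $\mathcal C$. Let $u_i$ be the highest gate level not above $u$, so that $u-u_i\le\eta\ln n$. A regular trajectory reaches $u_i$ by time $\eta\ln n/\lambda_-+1$ and meets at most two gates on the way. By P1, its value $v_0$ of $v$ on arrival satisfies $|v_0|\le V-\lambda_+T-1$.

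During the next $T$ time units, the trajectory stays in $\mathcal D$ with $\rho\le R$. By P2, $v$ changes by $\gamma$ times the time spent with $\zeta=1$, up to $o(1)$. There are two cases.

1) If $|v_0|\ge4+|\gamma|$, require $E_0(T)$. Then $v$ changes by at most $|\gamma|+o(1)$.
2) Otherwise, require $E_1(T)$. Then $v$ changes by at least $|\gamma|(T-2)-o(1)=8+|\gamma|-o(1)$.

In both cases the final state has $|v|\ge4-o(1)$ and $\zeta=0$, so it is safe. This proves the claim.

*Step 6: A fast route from safe states.* Let $f$ be safe and $t_0=(\frac12+\eta)\ln n$. Let $\mathcal T$ be the set of $s\in[0,t_0]$ such that $|\ln K_1(f)-s-u_i|\le R+2$ for some $i$, with $\mathcal T=\emptyset$ if $K_1(f)\le0$. It is a union of fewer than $\ell$ intervals, each of length at most $2R+4$.

Run the blind walk from $f$. Let $E$ be the event that, up to time $t_0$, both excesses obey the bound in (4) and $\zeta(Y_s)=0$ for all $s\in\mathcal T$. Under the blind walk, a coin that starts at zero is zero at any given later time with probability at least $1/2$. It then remains zero through one interval with probability at least $e^{-2R-4}$. Hence $\mathbb P_f(E)\ge\epsilon_3$.

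On $E$, let $y$ be equal or adjacent to $Y_s$, where $s\le t_0$. If $\theta_S(y)>0$, then (4) gives $K_j(f)=(1+o(1))e^sK_j(y)$ for both $j$. This would put $f$ in $\mathcal C$, so $\theta_S(y)=0$. Likewise, $y$ can be in a gate only if $s\in\mathcal T$.

Therefore $x=a$ at $Y_s$ and at all its neighbors. The only possible exception, for $s\in\mathcal T$, is the neighbor in which AP $N$ has moved to channel 1. Along a path in $E$, each jump thus has the same rate for $X$ and $Y$. The total jump rates differ by at most $\lambda_+$, and only at times in $\mathcal T$. So on $E$ the path law of $X$ has density at least $\epsilon_4=e^{-\lambda_+\ell(2R+4)}$ with respect to that of $Y$.

By (3), the law of $Y_{t_0}$ is within $o(1)$ of $\mu$. Since $\mu\le e^{\beta\Delta}p^*$, every set $B$ satisfies
$$\mathbb P_f(X_{t_0}\in B)\ge\epsilon_4\left(\epsilon_3-e^{\beta\Delta}p^*(B^c)-o(1)\right).$$
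Thus either $p^*(B^c)\ge e^{-\beta\Delta}\epsilon_3/2$ or $\mathbb P_f(X_{t_0}\in B)\ge\epsilon_3\epsilon_4/3$. It follows that $d_f(t_0)\le1-\epsilon_5$, and the same bound holds at all later times.

Combining this with Step 5, the strong Markov property, and the convexity of total variation gives
$$t_{\rm mix}(1-\epsilon_2\epsilon_5)\le\left(\frac12+\eta+\frac\eta{\lambda_-}\right)\ln n+O(1). \tag{21}$$
The theorem follows from (18), (20), and (21), with $\epsilon=\min(1/4,\epsilon_1/2,\epsilon_2\epsilon_5)$. ■
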